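\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{natbib}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]

\begin{document}
\title{Sharp convergence rates for the MpCN algorithm in high dimension with non-spherical heavy-tailed target distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The mixed preconditioned Crank--Nicolson (MpCN) algorithm is known to converge at rate $d$ for smooth scale mixtures of the standard normal distribution on $\R^d$. We consider targets $\mathcal L(\mu+\sqrt Z\,U)$, where $U$ satisfies a Poincar\'e inequality and its log-density has a bounded Hessian. No symmetry or log-concavity is assumed. With a fixed step size, we prove that the rate is $d$ if and only if the relative entropy of $\mu+U$ with respect to the standard normal law stays bounded and the reciprocal of the mixing density is locally integrable. For normal $U$ with normalised covariance $\Sigma$, the best rate over all step sizes is exactly $d\Delta$, where $\Delta=1+|\mu|^2+\|\Sigma-I\|_{\HS}^2$. Radial moves reduce this to $(1+|\mu|^2)\Delta$, and no Metropolis--Hastings algorithm with an isotropic proposal does better.
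\end{abstract}

\section{Introduction}

Heavy tails slow down Markov chain Monte Carlo (MCMC), and the loss grows with the dimension $d$. For scale mixtures of the standard normal distribution, the random-walk Metropolis (RWM) algorithm needs about $d^2$ iterations \citep{K14b}. \citet{K18} introduced the mixed preconditioned Crank--Nicolson (MpCN) algorithm and proved that it has rate $d$ when the mixing density is positive and smooth (Theorem 3.3 of the first arXiv version). Geometric ergodicity in fixed dimension was established in \citet{K17}.

The proof of the rate $d$ relies on exact spherical symmetry, which makes the norm of the chain a Markov process. Three problems were left open in that work: to analyse shifted targets, to enlarge the class of targets, and to find a useful notion of optimality.

Recent results on the dependence on $d$ concern other algorithms. \citet{RS} prove a dimension-free spectral gap for Gibbsian polar slice sampling, again under spherical symmetry. \citet{MFY} study stereographic samplers for $\kappa$-concave targets; with a fixed tail index and without symmetry, their exponent of $d$ exceeds $3$. The targets closest to ours are those of \citet{Qin}, who considers scale mixtures of a centred, smooth, strongly log-concave law. For inverse gamma mixing with tail index $\nu$, he obtains $O(d^{2+2/\nu})$ iterations for RWM, and $O(Bd)$ for a Gibbs sampler with $B$ exactly sampled blocks.

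This paper addresses the three problems for targets $\mathcal L(\mu+\sqrt Z\,U)$, where $U$ may be dependent, skewed or multimodal. Theorem \ref{T1} gives a necessary and sufficient condition for the rate $d$ on this whole class. It contains the theorem of \citet{K18}, and its conclusion is stronger: it is uniform over bounded functions of all coordinates and gives total variation convergence from warm starts. Theorem \ref{T2} gives the rate when the step size depends on $d$. Theorem \ref{T3} shows that MpCN with radial moves has rate at most $d$ for every centred target in the class with a positive continuous mixing density, and bounds the rate of every isotropic algorithm from below. The upper and lower bounds match for normal $U$, and so for all well-conditioned multivariate $t$-distributions in the class. They also match for centred targets whose $U$ has independent identically distributed coordinates.

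The upper bounds follow the plan of treating the components of a mixture and the passage between them separately \citep{MR,Qin}. On a component we use only a weak Poincar\'e inequality \citep[see][]{ALPW}. In a variance decomposition such as Theorem 11 of \citet{Qin}, its error term would be multiplied by $d$. We avoid this loss by linking quantile intervals instead of means. The component estimate uses a Gaussian auxiliary variable as in \citet{TP}, and applies the Poincar\'e inequality to a smoothed quantile; a linear form of this smoothing argument appears in \citet{Direct}. The lower bounds use reversibility to restrict the size of accepted moves, as \citet{K14b} did for RWM.

Section \ref{S2} describes the algorithms, Section \ref{S3} states the results, and Section \ref{S4} proves them. Appendix \ref{SA} collects standard estimates, and Appendix \ref{SB} relates convergence rates to Dirichlet forms.

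\subsection{Notation}

We write $|x|$ for the Euclidean norm, $\|\cdot\|_{\mathrm{op}}$ and $\|\cdot\|_{\HS}$ for the operator and Hilbert--Schmidt norms, and $\|\xi\|_k=\E[|\xi|^k]^{1/k}$. The normal law $N_d(m,\Sigma)$ has density $\phi_d(\cdot\,;m,\Sigma)$, and $N_d=N_d(0,I_d)$. Relative entropy is denoted by $\KL$. Positive constants $c,C$ do not depend on $d$ and may change between occurrences, and $a_d\asymp b_d$ means $cb_d\le a_d\le Cb_d$. Estimates are asserted for all large $d$, and the index $d$ is often dropped.

\section{The MpCN algorithm and its modification}\label{S2}

A Metropolis--Hastings kernel $K$ for a target $P$ has a proposal kernel $R$ and an acceptance probability $\alpha$ such that $P(\dif x)R(x,\dif y)\alpha(x,y)$ is symmetric. Its Dirichlet form is
\[
\cE(f)=\frac12\iint (f(y)-f(x))^2P(\dif x)R(x,\dif y)\alpha(x,y).
\]
We call the algorithm \emph{isotropic} if $R(Ox,OB)=R(x,B)$ for every orthogonal matrix $O$. Subject to this, $R$ may depend on the target in any way. Examples are pCN, RWM and independence samplers with spherically symmetric noise, and the two algorithms below.

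\subsection{The MpCN algorithm}

Let $\overline P(\dif x)=|x|^{-d}\dif x$. Throughout, $p$ is the density of the target \emph{with respect to $\overline P$}. Let $\rho\in(0,1)$ and $h=1-\rho$. From the state $X$, the MpCN algorithm proposes
\begin{equation}\label{prop}
X^*=\sqrt\rho\,X+\sqrt h\,\sigma W,\qquad \sigma=|X|/|W_0|,
\end{equation}
with independent $W_0,W\sim N_d$, and accepts with probability $1\wedge p(X^*)/p(X)$.

Given $X=x$, the density of $\sigma$ is $k(\sigma|x)=c_d|x|^d\sigma^{-1}\phi_d(x;0,\sigma^2I_d)$ for a constant $c_d$. Let $(G,G')$ be a pair of $N_d$ vectors, jointly normal with cross-covariance $\sqrt\rho\,I_d$. The Dirichlet form for a target $\pi=p\overline P$ is then
\begin{equation}\label{form}
\cE_\pi(f)=\frac{c_d}2\int_0^\infty\E\Big[(f(\sigma G)-f(\sigma G'))^2\{p(\sigma G)\wedge p(\sigma G')\}\Big]\frac{\dif\sigma}{\sigma}.
\end{equation}

\subsection{The radial MpCN algorithm}

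Let $\delta\in(0,1]$. One iteration of the \emph{radial MpCN algorithm} is the following.
\begin{itemize}
\item With probability $1/2$, propose (\ref{prop}). Otherwise propose $X^*=e^\xi X$, with $\xi$ uniform on $[-\delta,\delta]$.
\item Accept with probability $1\wedge p(X^*)/p(X)$.
\end{itemize}
Both proposals are $\overline P$-reversible, and an iteration still costs one evaluation of the density. Scale moves themselves are well known; see \citet{LS} and \citet{Ost}.

\section{High-dimensional asymptotic theory}\label{S3}

\subsection{Consistency}

Let $\{X^d_m\}_m$ be a stationary chain with a $P_d$-reversible kernel $K_d$, and let $T_d\ge1$. The first definition is the one used in \citet{K18}.

\begin{definition}
The chain has \emph{convergence rate} $T_d$ if
\[
\frac1{M_d}\sum_{m=0}^{M_d-1}f_d(X^d_m)-P_d(f_d)=o_{\PP}(1)
\]
whenever $M_d/T_d\to\infty$ and $f_d$ is a fixed bounded continuous function of a fixed number of coordinates. The choice of these coordinates may depend on $d$.
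\end{definition}

\begin{definition}
The chain has \emph{uniform rate} $T_d$ if $\sup_f\Var_{P_d}(K_d^{M_d}f)\to0$ whenever $M_d/T_d\to\infty$. The supremum is over all measurable $f:\R^d\to[0,1]$.
\end{definition}

A uniform rate is a convergence rate. Indeed, the variance of the average of $f$ over $M$ iterations is at most $2M^{-1}\sum_{m<M}\Var(K^mf)^{1/2}$, and the terms decrease in $m$. A uniform rate also gives $\|\nu_dK_d^{M_d}-P_d\|_{\mathrm{TV}}\to0$ for all initial laws $\nu_d\le CP_d$. We prove upper bounds for the stronger notion and lower bounds for the weaker one.

\subsection{Assumptions on the target distribution}

For $A\ge1$, let $\mathcal C_d(A)$ be the set of probability measures $\pi=e^{-V}\dif x$ on $\R^d$ with $V\in C^2$ and
\[
\|\nabla^2V\|_{\mathrm{op}}\le A,\qquad \Var_\pi(g)\le A\,\pi(|\nabla g|^2),\qquad \pi(|x|^2)=d,
\]
for all locally Lipschitz $g$. The last condition only fixes the unit of length. Write $\mathcal I(\pi)=\pi(|\nabla V(x)-x|^2)$ for the Fisher information relative to $N_d$.

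\begin{assumption}\label{A1}
$P_d$ is the law of $X=\mu_d+\sqrt Z\,U_d$ with $Z$ and $U_d$ independent. The law $Q$ of $Z$ on $(0,\infty)$ does not depend on $d$ and is not a point mass. For some $A$ and all $d$, we have $\mathcal L(U_d)\in\mathcal C_d(A)$, $\E U_d=0$ and $|\mu_d|^2\le Ad$.
\end{assumption}

Let $q$ be the density of the absolutely continuous part of $Q$.

\begin{assumption}\label{A2}
$\int_a^b\dif z/q(z)<\infty$ for all $0<a<b<\infty$ such that $Q((0,a])>0$ and $Q([b,\infty))>0$.
\end{assumption}

This holds for every positive continuous $q$, and it allows atoms and bounded support. It resembles Hamza's condition for one-dimensional Dirichlet forms \citep[Section 3.1]{FOT}.

Let $\Sigma_d$ be the covariance matrix of $U_d$. The departure from the spherical normal case is measured by
\begin{align*}
H_d&=\KL(\mathcal L(\mu_d+U_d)|N_d)=|\mu_d|^2/2+\KL(\mathcal L(U_d)|N_d),\\
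D_d&=1+|\mu_d|^2+\mathcal I(\mathcal L(U_d)),\\
\Delta_d&=n_d+|\mu_d|^2,\qquad n_d=1+\|\Sigma_d-I_d\|_{\HS}^2.
\end{align*}
Both $D_d$ and $\Delta_d$ are $O(d)$, by Lemma \ref{LA} and $\Sigma_d\le AI_d$. We have $D_d\asymp\Delta_d$ in the following two cases.
\begin{description}
\item[Elliptical case.] $U_d\sim N_d(0,\Sigma_d)$. The eigenvalues $\lambda_i$ of $\Sigma_d$ lie in $[1/A,A]$, and $\mathcal I=\sum_i(\lambda_i-1)^2/\lambda_i$.
\item[Product case.] $\mu_d=0$, and the coordinates of $U_d$ are independent with a fixed non-normal law. Here $D_d\asymp d$, and in this case only we redefine $n_d=\Delta_d=d$.
\end{description}

\subsection{Main results}

The first theorem determines when the rate found by \citet{K18} holds.

\begin{theorem}\label{T1}
Suppose Assumption \ref{A1} holds, and fix $\rho\in(0,1)$. The following are equivalent.
\begin{enumerate}
\item[(i)] The MpCN algorithm has convergence rate $d$.
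\item[(ii)] The MpCN algorithm has uniform rate $d$.
\item[(iii)] Assumption \ref{A2} holds and $\sup_dH_d<\infty$.
\end{enumerate}
\end{theorem}

Next we let the step size $h_d=1-\rho_d$ depend on $d$.

\begin{theorem}\label{T2}
Suppose Assumption \ref{A1} holds.
\begin{enumerate}
\item[(a)] If Assumption \ref{A2} holds and $h_dD_d=O(1)$, the MpCN algorithm has uniform rate $d/h_d$. In particular, $h_d\asymp1/D_d$ gives the rate $dD_d$.
\item[(b)] For any choice of $h_d$, every convergence rate of the MpCN algorithm satisfies $T_d\ge c\,d\max\{1/h_d,\Delta_d\}$.
\end{enumerate}
\end{theorem}

The last theorem concerns optimality.

\begin{theorem}\label{T3}
Suppose Assumption \ref{A1} holds, and put $L_d=1+|\mu_d|^2$.
\begin{enumerate}
\item[(a)] Let $Q$ be absolutely continuous and satisfy Assumption \ref{A2}. If $h_dD_d=O(1)$ and $\delta_d^2L_d=O(1)$, the radial MpCN algorithm has uniform rate $1/(h_d\delta_d^2)$. In particular, it attains the rate $L_dD_d$.
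\item[(b)] Every convergence rate of every isotropic Metropolis--Hastings algorithm satisfies $T_d\ge cL_d\Delta_d$.
\end{enumerate}
\end{theorem}

So, for $Q$ as in (a), the optimal rates in the elliptical and product cases are exactly $d\Delta_d$ for MpCN and $L_d\Delta_d$ for isotropic algorithms. For the $t$-distribution with any fixed degrees of freedom and $0<\beta\le1$, this reads as follows.
\begin{center}
\begin{tabular}{lccc}
\hline
Target & Rate $d$ with fixed $\rho$ & Best MpCN & Best isotropic\\
\hline
$|\mu|+\|\Sigma-I_d\|_{\HS}=O(1)$ & yes & $d$ & $1$\\
$\mu=0$, $\|\Sigma-I_d\|_{\HS}^2\asymp d^\beta$ & no & $d^{1+\beta}$ & $d^{\beta}$\\
$|\mu|^2\asymp d^\beta$, $\Sigma=I_d$ & no & $d^{1+\beta}$ & $d^{2\beta}$\\
\hline
\end{tabular}
\end{center}

\subsection{Discussion}

\begin{itemize}
\item The shift $\mu=(\xi,\dots,\xi)$ had little effect on the $t$-distribution in the experiments with $d=20$ in the first version of \citet{K18}. This does not persist as $d\to\infty$. For $\xi\ne0$ it is the last row of the table with $\beta=1$, so no isotropic algorithm beats $d^2$.
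\item If $\mu_d=0$, the choice $h_d\asymp1/d$, $\delta_d=1$ in Theorem \ref{T3}(a) gives the rate $d$ without any knowledge of $U_d$ or $Q$.
\item Theorem \ref{T1} cannot be obtained from a spectral gap. Take the $t$-distribution with $\nu$ degrees of freedom, $\Sigma=I_d$ and $|\mu|=1$, with $\rho$ fixed. At $x=\mu$ the acceptance ratio is $|X^*|^d(1+|X^*-\mu|^2/\nu)^{-(d+\nu)/2}$. For each $\epsilon>0$, we have $|X^*|\le1+\epsilon$ and $|X^*-\mu|^2\ge h/2$ outside an event of exponentially small probability. The acceptance probability near $\mu$, and hence the gap, is therefore at most $e^{-cd}$, although the uniform rate is $d$.
\item The results give the order in $d$ at fixed accuracy, from stationary or warm starts. Unlike \citet{Qin}, we do not track the dependence on the accuracy or on $A$. When $D_d/\Delta_d$ is unbounded, Theorem \ref{T1} is still exact, but the upper and lower bounds in Theorems \ref{T2} and \ref{T3} differ.
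\end{itemize}

\section{Proofs}\label{S4}

\subsection{Estimate for a single component}

For a probability measure $\pi$, a bounded measurable $f$ and $\epsilon\in(0,1/4]$, set
\[
\Lambda_\epsilon(f,\pi)=\{u\in\R:\ \pi(f\le u)\ge\epsilon,\ \pi(f\ge u)\ge\epsilon\}.
\]
This is a non-empty compact interval, it grows as $\epsilon$ decreases, and $f$ belongs to it with $\pi$-probability at least $1-2\epsilon$. Let $w_\epsilon(f,\pi)$ be its length.

\begin{proposition}\label{P1}
For $A\ge1$ and $\epsilon\in(0,1/4]$ there are $C$ and $d_0$ with the following property. Let $d\ge d_0$ and $\pi\in\mathcal C_d(A)$, and suppose that either
\[
\text{(a) }\ h\,\mathcal I(\pi)\le A,\qquad\text{or}\qquad\text{(b) }\ h\ge1/A\ \text{ and }\ \KL(\pi|N_d)\le A.
\]
Then $w_\epsilon(f,\pi)^2\le C\cE_\pi(f)/h$ for every bounded measurable $f$.
\end{proposition}

We first split the proposal into two halves. Put $a=\rho^{1/4}$ and $\tau=1-a^2\in[h/2,h]$. With independent $W_1,W_2\sim N_d$, the proposal (\ref{prop}) can be generated by
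\[
Y=aX+\sqrt\tau\,\sigma W_1,\qquad X^*=aY+\sqrt\tau\,\sigma W_2.
\]
Let $X\sim\pi=p\overline P$, $\omega=(\sigma,Y)$ and $\gamma_\omega=N_d(aY,\tau\sigma^2I_d)$. The joint density of $(X,\sigma,Y)$ is
\[
c_d\,p(x)\,\sigma^{-1}\phi_d(y;0,\sigma^2I_d)\,\phi_d(x;ay,\tau\sigma^2I_d).
\]
Given $\omega$, therefore, $X$ and $X^*$ are independent with laws $\pi_\omega=\ell_\omega\gamma_\omega$ and $\gamma_\omega$, where $\ell_\omega=p/\gamma_\omega(p)$. It follows that $\cE_\pi(f)=\E[e_f(\omega)]$, where
\begin{align*}
e_f(\omega)&=\frac12\iint(f(x)-f(x'))^2\{\ell_\omega(x)\wedge\ell_\omega(x')\}\gamma_\omega(\dif x)\gamma_\omega(\dif x')\\
&=\frac12\iint\frac{(f(x)-f(x'))^2}{\ell_\omega(x)\vee\ell_\omega(x')}\pi_\omega(\dif x)\pi_\omega(\dif x').
\end{align*}
The kernel $s\wedge t$ is positive semidefinite, so expanding the square gives $e_f(\omega)\le\pi_\omega(f^2)$. Thus the MpCN kernel has spectrum in $[0,1]$ for any target density. The radial MpCN kernel consequently has spectrum in $[-1/2,1]$.

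Let $H_\omega=\KL(\pi_\omega|\gamma_\omega)$. Since $\pi_\omega((\log\ell_\omega)_+)\le1+H_\omega$, the set where $\log\ell_\omega>2(1+H_\omega)/\epsilon$ has $\pi_\omega$-measure at most $\epsilon/2$. Removing it from the two tails of $f$ gives, for every $\epsilon\in(0,1/4]$,
\begin{equation}\label{local}
w_\epsilon(f,\pi_\omega)^2\le4\epsilon^{-2}\exp\{2(1+H_\omega)/\epsilon\}\,e_f(\omega).
\end{equation}

\begin{proof}[Proof of Proposition \ref{P1} in case (a)]
Suppose the claim is false. Truncating $f$ at the endpoints of $\Lambda_\epsilon(f,\pi)$ does not increase $\cE_\pi(f)$. After rescaling, we obtain a sequence of $(d,\pi,h,f)$ with $d\to\infty$ and
\[
0\le f\le1,\qquad \pi(f=0)\ge\epsilon,\qquad\pi(f=1)\ge\epsilon,\qquad\cE_\pi(f)/h\to0.
\]
We will show that $f(X)$ differs from a deterministic sequence by $o_{\PP}(1)$, which is a contradiction.

\emph{Step 1: the local entropy.} We have $\nabla\log p=d\,x/|x|^2-\nabla V$. Hence $|\nabla\log p|\le\sqrt{\mathcal I(\pi)}+\zeta$, where
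\[
\zeta(x)=\Big(|\nabla V(x)-x|-\sqrt{\mathcal I(\pi)}\Big)_++\big||x|-\sqrt d\big|\big(1+\sqrt d/|x|\big).
\]
The function $|\nabla V(x)-x|$ is $(A+1)$-Lipschitz with mean at most $\sqrt{\mathcal I(\pi)}$. So $\pi(\zeta^6)\le C$ by Lemma \ref{LA}(i) and (ii). Put $\xi=\pi_\omega(\zeta^2)$, so that $\E\xi^3\le C$.

Let $\Omega$ be the event that $|X|$, $|W_0|$ and $|W_1|$ all lie in $[\sqrt d/2,2\sqrt d]$. Its probability tends to one, and on it $\sigma\in[1/4,4]$. By the logarithmic Sobolev inequality (\ref{lsi}),
\begin{equation}\label{Hbound}
H_\omega\le\frac{\tau\sigma^2}2\pi_\omega(|\nabla\log p|^2)\le16A+16\tau\xi\qquad\text{on }\Omega.
\end{equation}
In particular, $H_\omega$ is tight.

\emph{Step 2: a smoothed median.} Fix a non-decreasing $C^1$ function $\chi$ equal to $0$ on $[0,1/4]$ and to $1$ on $[3/4,1]$. Set
\[
g(\omega)=\int_0^1\chi\big(\pi_\omega(f>u)\big)\dif u.
\]
We have $\pi_\omega(f>u)>3/4$ to the left of $\Lambda_{1/4}(f,\pi_\omega)$, and $\pi_\omega(f>u)<1/4$ to its right. So $g(\omega)$ lies in this interval, and $\chi'(\pi_\omega(f>u))$ vanishes for $u$ outside it.

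As $p$ has polynomial growth, $\pi_\omega(B)$ is $C^1$ in $\omega$ for every Borel set $B$. Its derivative in the direction $(\dot\sigma,\dot y)$ is $\Cov_{\pi_\omega}(1_B,S)$, where
\[
S=\frac{a\langle\dot y,\eta\rangle}{\sqrt\tau\,\sigma}+\frac{\dot\sigma}\sigma(|\eta|^2-d),\qquad\eta=\frac{x-ay}{\sqrt\tau\,\sigma}.
\]
Under $\gamma_\omega$ we have $\eta\sim N_d$. The exponentials of $|\langle\dot y,\eta\rangle|/|\dot y|$ and of $||\eta|^2-d|/(4\sqrt d)$ thus have bounded $\gamma_\omega$-means. By the entropy inequality (\ref{ent}),
\[
|\Cov_{\pi_\omega}(1_B,S)|\le\pi_\omega(|S|)\le C(1+H_\omega)\Big(\frac{|\dot y|}{\sqrt\tau\,\sigma}+\frac{\sqrt d\,|\dot\sigma|}\sigma\Big).
\]
Regard $\sigma$, $Y$ and $g$ as functions of $(X,W_0,W_1)\in\R^{3d}$. On $\Omega$, the derivatives of $\sigma$ and $Y$ have operator norms at most $C/\sqrt d$ and $C$. Therefore
\[
|\nabla g|\le C\tau^{-1/2}(1+H_\omega)\,w_{1/4}(f,\pi_\omega)\qquad\text{on }\Omega.
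\]

\emph{Step 3: concentration of $g$.} Take a $C/\sqrt d$-Lipschitz function $\psi:\R^{3d}\to[0,1]$ which vanishes off $\Omega$ and equals one when all three norms lie in $[3\sqrt d/4,3\sqrt d/2]$. By tensorisation, $(X,W_0,W_1)$ satisfies the Poincar\'e inequality with constant $A$. Hence
\[
\Var(\psi g)\le C/d+C\tau^{-1}\E\big[(1+H_\omega)^2w_{1/4}(f,\pi_\omega)^2;\Omega\big].
\]
Fix $\lambda\ge2(1+16A)$. Where $1+H_\omega\le\lambda$, we apply (\ref{local}). Where $1+H_\omega>\lambda$, (\ref{Hbound}) gives $1+H_\omega\le32\tau\xi$, so $(1+H_\omega)^2\le(32\tau\xi)^3/\lambda$, and we use $w_{1/4}\le1$. This yields
\[
\Var(\psi g)\le C/d+C\lambda^2e^{8\lambda}\cE_\pi(f)/\tau+C/\lambda.
\]
Let $d\to\infty$ and then $\lambda\to\infty$. As $\PP(\psi=1)\to1$, we get $g(\omega)-\E[\psi g]=o_{\PP}(1)$.

Finally, let $\epsilon'\in(0,1/4]$. With probability at least $1-2\epsilon'$, both $f(X)$ and $g(\omega)$ lie in $\Lambda_{\epsilon'}(f,\pi_\omega)$. Its length is $o_{\PP}(1)$ by (\ref{local}) and the tightness of $H_\omega$. Since $\epsilon'$ is arbitrary, $f(X)-\E[\psi g]=o_{\PP}(1)$.
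\end{proof}

\begin{proof}[Proof of Proposition \ref{P1} in case (b)]
Let $\ell=\dif\pi/\dif N_d$ and $\Lambda_\epsilon(f,\pi)=[u_-,u_+]$. For a large constant $\lambda$, the set
\[
B=\{x:\ \ell(x)\ge\epsilon/4,\ ||x|-\sqrt d|\le\lambda\}
\]
has $\pi(B)\ge1-\epsilon/2$. So $B_1=B\cap\{f\le u_-\}$ and $B_2=B\cap\{f\ge u_+\}$ have $\pi$-measure at least $\epsilon/2$. Let $\chi_d$ be the density of $|W_0|$. On $B$, (\ref{chi}) gives
\[
c_d\,p(x)=k(1|x)\ell(x)=|x|\chi_d(|x|)\ell(x)\ge c\sqrt d.
\]
For $1\le\sigma\le1+d^{-1/2}$,
\[
\KL(\pi|N_d(0,\sigma^2I_d))=\KL(\pi|N_d)+d\log\sigma+\tfrac d2(\sigma^{-2}-1)\le A+1.
\]
By (\ref{ent}), $\PP(\sigma G\in B_i)\ge c$ for $i=1,2$. Then (\ref{hyp}) gives $\PP(\sigma G\in B_1,\sigma G'\in B_2)\ge c$. Restricting (\ref{form}) to this event and these $\sigma$, we obtain $\cE_\pi(f)\ge c(u_+-u_-)^2$.
\end{proof}

\subsection{Convergence for the mixture}

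\begin{proof}[Proof of Theorems \ref{T2}(a) and \ref{T3}(a), and of (iii)$\Rightarrow$(ii) in Theorem \ref{T1}]
Put $\eta=d^{-1/2}$ for MpCN and $\eta=\delta$ for radial MpCN. The claimed rate is $1/(h\eta^2)$. Let $f=f_d$ take values in $[0,1]$ with $\cE(f)=o(h\eta^2)$. By Lemma \ref{LB1}, it suffices to prove $\Var f(X)\to0$.

Let $S=\frac12\log Z$, and let $\tilde q$ be the density of the absolutely continuous part of its law. Fix a small $\epsilon\le1/8$, and let
\[
J=\{s:\ \PP(S\le s)\ge\epsilon/2,\ \PP(S\ge s)\ge\epsilon/2\}.
\]
This compact interval has positive length, and $\PP(S\in J)\ge1-\epsilon$. Assumption \ref{A2} gives $\mathcal R=\int_J\dif s/\tilde q(s)<\infty$. Constants may now depend on $\epsilon$.

Let $P^s=p_s\overline P$ be the law of $\mu+e^sU$. Write $\Lambda(s)=\Lambda_\epsilon(f,P^s)$, with left endpoint $m(s)$ and length $w(s)$.

\emph{Step 1: the intervals are short.} For $s\in J$, put $b=e^{-s}\mu$ and $\lambda^2=1+|b|^2/d\le C$. The law $\pi$ of $(U+b)/\lambda$ is a dilation of $P^s$ and belongs to $\mathcal C_d(C)$. Direct calculation, with Lemma \ref{LA}(iii), gives
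\[
\mathcal I(\pi)=\lambda^2\mathcal I(\mathcal L(U))+|b|^2\le CD_d,\qquad
\KL(\pi|N_d)=\KL(\mathcal L(U)|N_d)+d\log\lambda\le CH_d.
\]
The MpCN algorithm commutes with dilations, so Proposition \ref{P1} gives $w(s)^2\le C\cE_{P^s}(f)/h$ for $s\in J$. The right-hand side of (\ref{form}) is concave in $p$, so $\E[\cE_{P^S}(f)]\le2\cE(f)$ for both algorithms. Hence
\begin{equation}\label{short}
\E[w(S)^2;S\in J]=o(\eta^2),\qquad\int_Jw(s)\dif s=o(\eta).
\end{equation}
The second estimate follows from the first by the Cauchy--Schwarz inequality and $\mathcal R<\infty$.

\emph{Step 2: neighbouring intervals are close.} Divide $J$ into consecutive cells $J_1,J_2,\dots$ of a common length $l\asymp\eta$, with $l/\eta$ at most a small constant. Let $\mathcal N=\{(s,t)\in J^2:|s-t|\le2l\}$, and let $\beta(s,t)$ be the distance between $\Lambda(s)$ and $\Lambda(t)$.

For MpCN, Lemma \ref{LA}(iv) gives $\|P^s-P^t\|_{\mathrm{TV}}\le1/4$ on $\mathcal N$. The measure $P^s\wedge P^t$ then gives mass at least $3/4-4\epsilon\ge1/4$ to $\{f\in\Lambda(s)\cap\Lambda(t)\}$. Thus $\beta=0$ on $\mathcal N$.

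For radial MpCN, the image of $P^s$ under $x\mapsto e^{t-s}x$ is the law of $e^{t-s}\mu+e^tU$. By the same lemma, its total variation distance from $P^t$ is at most $C|\mu||s-t|\le1/4$ on $\mathcal N$. Since $\overline P$ is invariant under dilations, the measure $\{p_s(x)\wedge p_t(e^{t-s}x)\}\overline P(\dif x)$ gives mass at least $1/4$ to
\[
\{x:\ f(x)\in\Lambda(s),\ f(e^{t-s}x)\in\Lambda(t)\}.
\]
The radial moves contribute
\[
\frac1{8\delta}\int_{-\delta}^\delta\int(f(e^rx)-f(x))^2\{p(x)\wedge p(e^rx)\}\overline P(\dif x)\dif r
\]
to $\cE(f)$, and
\[
p(x)\wedge p(e^rx)\ge\int\{\tilde q(s)\wedge\tilde q(s+r)\}\{p_s(x)\wedge p_{s+r}(e^rx)\}\dif s.
\]
Taking $2l\le\delta$, we conclude that
\[
\iint_{\mathcal N}\beta(s,t)^2\{\tilde q(s)\wedge\tilde q(t)\}\dif s\,\dif t\le32\delta\,\cE(f)=o(\eta^3).
\]
The integral of $1/\{\tilde q(s)\wedge\tilde q(t)\}$ over $\mathcal N$ is at most $8l\mathcal R$. By the Cauchy--Schwarz inequality, $\iint_{\mathcal N}\beta=o(\eta^2)$.

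\emph{Step 3: linking the intervals.} We have $|m(s)-m(t)|\le w(s)+w(t)+\beta(s,t)$. Let $m_j$ be the Lebesgue average of $m$ over $J_j$. Averaging over $J_j\times J_{j+1}$ and summing,
\[
\sum_j|m_{j+1}-m_j|\le\frac2l\int_Jw+\frac1{l^2}\iint_{\mathcal N}\beta=o(1).
\]
For $s\in J_j$, we also have
\[
|m(s)-m_j|\le w(s)+\frac1l\int_Jw+\frac1l\int_{J_j}\beta(s,t)\dif t.
\]
The last term vanishes for MpCN. For radial MpCN it tends to zero in $L^1(J,\dif s)$, and hence in probability under the absolutely continuous law of $S$. Together with (\ref{short}), this shows that $f(X)-m_1=o_{\PP}(1)$ on the event $\{S\in J,\ f(X)\in\Lambda(S)\}$. That event has probability at least $1-3\epsilon$. So $\limsup\Var f(X)\le3\epsilon$, and $\epsilon$ is arbitrary.
\end{proof}

\subsection{Lower bounds for the convergence rate}\label{S43}

Consider an isotropic algorithm, with $X\sim P_d$ and proposal $X^*$. Write $\theta=X/|X|$ and
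\[
\theta^*=X^*/|X^*|=\theta\cos\varphi+v\sin\varphi,\qquad0\le\varphi\le\pi,
\]
where $v$ is a unit vector orthogonal to $\theta$. A proposal $X^*=0$ is almost surely rejected, and for it we set $\theta^*=\theta$. When $\sin\varphi=0$, we draw $v$ uniformly. By isotropy, $v$ is then uniform on the unit sphere of $\theta^\perp$, given $(Z,X)$.

For a measurable function $F$ on the sphere, let $E_F=\{F(\theta^*)\ge F(\theta)\}$. The law of accepted moves is symmetric, so for every bounded $\psi$,
\begin{equation}\label{up}
\cE(\psi)\le\E\big[(\psi(X^*)-\psi(X))^2;E_F\big].
\end{equation}
Let $\|\cdot\|_{k,z}$ be the $L^k$ norm given $Z=z$. Put $r=|\mu|/\sqrt z$ and $N(z)=d\wedge(n+r^2)$, where $n=n_d$. As $\Delta=O(d)$, we have
\begin{equation}\label{Nz}
(1+z)N(z)\ge c\Delta.
\end{equation}

\begin{lemma}\label{angle}
There is a function $F$ such that, for each $k\ge2$ and uniformly in $z>0$,
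\[
\|1_{E_F}\sin\varphi\|_{k,z}\le C_kN(z)^{-1/2}.
\]
\end{lemma}

\begin{proof}
First let $n=1+\|\Sigma-I_d\|_{\HS}^2$. Write $\mu=|\mu|e$ with $|e|=1$, and take
\[
F(\theta)=\langle\theta,B\theta\rangle,\qquad B=\Sigma-I_d+2ee^\top.
\]
Then $\|B\|_{\mathrm{op}}\le C$, $\|B\|_{\HS}^2\le Cn$ and $\operatorname{tr}B=2$. Given $Z=z$, we have $\theta=x/|x|$ with $x=U+re$. Since $\operatorname{tr}\Sigma=d$,
\[
\overline m:=\E\langle x,Bx\rangle=\operatorname{tr}(B\Sigma)+r^2\langle e,Be\rangle\ge n-1+r^2.
\]
Now
\[
F(\theta^*)-F(\theta)=\sin^2\varphi\,\{\langle v,Bv\rangle-F(\theta)\}+2\sin\varphi\cos\varphi\,\langle v,B\theta\rangle.
\]
On $E_F$ this implies $F(\theta)\sin\varphi\le|\langle v,Bv\rangle|+2|\langle v,B\theta\rangle|$. Multiplying by $|x|^2$, we get on $E_F$
\begin{equation}\label{path}
(n+r^2)\sin\varphi\le1+|\langle x,Bx\rangle-\overline m|+|x|^2|\langle v,Bv\rangle|+2|x||\langle v,Bx\rangle|.
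\end{equation}
By Lemma \ref{LA}(i), in every $L^k$, both $|Bx|$ and $\langle x,Bx\rangle-\overline m$ are $O(\sqrt{n+r^2})$, and $|x|$ is $O(\sqrt{d+r^2})$. Given $x$, the spherical version of that inequality shows that $\langle v,Bx\rangle$ is $O(|Bx|/\sqrt d)$ and that $|Bv|$ is $O(\sqrt{n/d})$. It then shows that $\langle v,Bv\rangle$, whose mean is $(2-F(\theta))/(d-1)$, is $O(\sqrt n/d)$. By H\"older's inequality and $n\le Cd$, the right-hand side of (\ref{path}) has norm at most $C\{\sqrt{n+r^2}+(n+r^2)/\sqrt d\}$. This proves the claim.

In the product case, $N(z)=d$. The normal law is determined by its moments, so some Hermite polynomial $\mathrm{He}_m$ with $m\ge3$ has a non-zero mean under the law of a coordinate $U_1$. Take $F(\theta)=\pm\sum_i\mathrm{He}_m(\sqrt d\,\theta_i)$, with the sign of that mean. The addition formula gives
\[
F(\theta^*)=\pm\sum_{j=0}^m\binom mj\cos^j\varphi\,\sin^{m-j}\varphi\,M_j,\qquad M_j=\sum_{i=1}^d\mathrm{He}_j(\sqrt d\,\theta_i)\mathrm{He}_{m-j}(\sqrt d\,v_i).
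\]
As $1-\cos^m\varphi\ge\sin^2\varphi$, on $E_F$ we have $F(\theta)\sin\varphi\le2^m\sum_{j<m}|M_j|$.

Represent $v$ as the normalised projection on $\theta^\perp$ of a vector $\tilde G\sim N_d$ independent of $U$. By Lemma \ref{LA}, $\sqrt d\,\theta_i-U_i$ and $\sqrt d\,v_i-\tilde G_i$ are $O(d^{-1/2})$ in every $L^k$. So $M_j$ differs by $O(\sqrt d)$ from $\sum_i\mathrm{He}_j(U_i)\mathrm{He}_{m-j}(\tilde G_i)$. The terms of this sum are independent, and they are centred for $j<m$. Thus, in every $L^k$, $M_j=O(\sqrt d)$ for $j<m$, while $F(\theta)=d\,|\E\mathrm{He}_m(U_1)|+O(\sqrt d)$. It follows that $\|1_{E_F}\sin\varphi\|_{k,z}\le C/\sqrt d$.
\end{proof}

The lower bounds are proved by contradiction, so we may pass to subsequences. Let $i=i_d$ minimise $|\mu_i|$. We may assume that $|\mu|^2/d\to\kappa$, $\mu_i\to\mu_*$ and $U_i\Rightarrow U_*$. By Lemma \ref{LA}(iv), $\|\mathcal L(U_*+b)-\mathcal L(U_*)\|_{\mathrm{TV}}\le C|b|$, so $U_*$ has no atoms. Set
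\[
f_*(x)=\arctan|x_i-\mu_*|,\qquad m_*(z)=\E\arctan(\sqrt z\,|U_*|).
\]
The function $m_*$ is strictly increasing. If $\psi_d$ and $\chi$ take values in $[0,1]$ and $\psi_d(X)\to\chi(Z)$ in probability, then
\begin{equation}\label{cov}
\Cov(f_*(X),\psi_d(X))\to\tfrac12\E\big[(m_*(Z)-m_*(Z'))(\chi(Z)-\chi(Z'))\big],
\end{equation}
where $Z'$ is an independent copy of $Z$. The limit is non-zero when $\chi$ is strictly monotone.

\begin{proof}[Proof of Theorem \ref{T2}(b)]
For MpCN, $\Gamma=|X^*|/|X|$ is independent of $(Z,X)$ and has the law of $|G'|/|G|$. We have $|G'|^2-|G|^2=\langle G'-G,G'+G\rangle$, and these two normal vectors are independent. Hence, for every $k$,
\begin{equation}\label{Gam}
\|\Gamma^{\pm2}-1\|_k\le C\sqrt{h/d}.
\end{equation}
Take $\psi(x)=d/(d+|x|^2)$. Then $\psi(X)\to1/(1+\kappa+Z)$ in probability, and
\begin{equation}\label{rad}
|\psi(X^*)-\psi(X)|\le\psi(X)\,|1-\Gamma^{-2}|.
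\end{equation}
This already gives $\cE(\psi)\le Ch/d$.

Let $W^\perp$ be the projection of $W$ on $\theta^\perp$. Then $\sqrt h/\sin\varphi=\Gamma|W_0|/|W^\perp|$ is bounded in every $L^k$. Also $\|\psi(X)\|_{k,z}\le C/(1+z)$ by Lemma \ref{LA}(ii). Apply H\"older's inequality to the product
\[
\psi(X)\cdot\frac{|1-\Gamma^{-2}|}{\sqrt h}\cdot\frac{\sqrt h}{\sin\varphi}\cdot1_{E_F}\sin\varphi.
\]
By Lemma \ref{angle} and (\ref{Nz}), its $\|\cdot\|_{2,z}$ norm is at most $C(1+z)^{-1}(dN(z))^{-1/2}\le C(d\Delta)^{-1/2}$. So (\ref{up}) gives $\cE(\psi)\le C/(d\Delta)$. If the claim failed, we would have $T_d\,\cE(\psi)\to0$ along a subsequence. This contradicts Lemma \ref{LB2} and (\ref{cov}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}(b)]
For a unit vector $u$, put
\[
t=\sqrt d\,|\langle\theta,u\rangle|,\qquad t^*=\sqrt d\,|\langle\theta^*,u\rangle|,\qquad\psi(X)=t^2/(t^2+L).
\]
We first show that $\cE(\psi)\le C/(L\Delta)$. By Lemma \ref{LA},
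\[
\|t\|_{k,z}\le C\{\sqrt d\wedge(1+r)\}\le CN(z)^{1/2}.
\]
Since $|t^*-t|\le t\sin^2\varphi+\sqrt d\,|\langle v,u\rangle|\sin\varphi$, Lemma \ref{angle} gives $\|1_{E_F}(t^*-t)\|_{k,z}\le CN(z)^{-1/2}$. Moreover,
\[
|\psi(X^*)-\psi(X)|\le|t^*-t|\min\big\{L^{-1/2},\ (2t+|t^*-t|)/L\big\}.
\]
For $z\le1$, the first bound and (\ref{Nz}) give $\|1_{E_F}(\psi(X^*)-\psi(X))\|_{2,z}^2\le C/(L\Delta)$. For $z>1$, we have $r\le|\mu|$ and $N(z)\asymp n+r^2$. The second bound then shows that the same quantity is at most
\[
\frac C{L^2}\,\frac{1+r^2}{n+r^2}\le\frac C{L^2}\,\frac{1+|\mu|^2}{n+|\mu|^2}=\frac C{L\Delta}.
\]
By (\ref{up}), $\cE(\psi)\le C/(L\Delta)$.

Suppose that $T_d/(L\Delta)\to0$ along a subsequence. Lemma \ref{LB2} gives $\Cov(f_*(X),\psi(X))\to0$. We may assume that $L\to L_*\in[1,\infty]$.

If $L_*=\infty$, take $u=\mu/|\mu|$. Then $t^2/L\to1/(\kappa+Z)$ and $\psi(X)\to1/(1+\kappa+Z)$ in probability, which contradicts (\ref{cov}).

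If $L_*<\infty$, then $\mu_*=0$. Take for $u$ the $i$-th coordinate vector, so that $t-|U_i|=o_{\PP}(1)$. The covariance converges to that of $\arctan(\sqrt Z\,|U_*|)$ and $U_*^2/(U_*^2+L_*)$, with $Z$ independent of $U_*$. Both are strictly increasing in $|U_*|$, which is not constant. The limit is therefore positive, again a contradiction.
\end{proof}

\subsection{Necessity of the conditions for the rate $d$}

\begin{lemma}\label{sing}
Suppose that $|\mu|=O(1)$ and $H:=\KL(\mathcal L(U)|N_d)\to\infty$. Let $g$ be the density of $\theta=X/|X|$ with respect to the uniform law on the sphere. Then $g(\theta)\to\infty$ in probability.
\end{lemma}

\begin{proof}
Let $\Phi=\log(\dif\mathcal L(U)/\dif N_d)$, so that $\|\nabla^2\Phi\|_{\mathrm{op}}\le A'=A+1$. We first show that $\Phi(U)\to\infty$ in probability.

We use F\"ollmer's process \citep[see][]{Lehec}. Let $(Y_t)_{0\le t\le1}$ have the Wiener measure reweighted by $e^{\Phi(Y_1)}$ as its law. Then $Y_t$ is distributed as $tU+\sqrt{t(1-t)}\,G$, with $G\sim N_d$ independent of $U$. Put $\Phi_t(x)=\log\E\exp\Phi(x+\sqrt{1-t}\,G)$. The process $u_t=\nabla\Phi_t(Y_t)=\E[\nabla\Phi(Y_1)|Y_s,s\le t]$ is a martingale. For a Brownian motion $B$,
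\[
\Phi(Y_1)=\int_0^1\langle u_t,\dif B_t\rangle+\frac12\int_0^1|u_t|^2\dif t,\qquad\int_0^1\E|u_t|^2\dif t=2H.
\]
The stochastic integral is $O_{\PP}(\sqrt H)$.

Let $s=1-t\le s_0=1/(2A')$. We have $\nabla^2\Phi_t(x)=s^{-2}\Xi-s^{-1}I_d$, where $\Xi$ is the covariance matrix of the law proportional to $e^\Phi N_d(x,sI_d)$. By (\ref{bl}), the eigenvalues of $\Xi$ lie between $s/(1+sA')$ and $s/(1-sA')$. So $\|\nabla^2\Phi_t\|_{\mathrm{op}}\le2A'$. The law of $Y_t$ has Poincar\'e constant at most $A+1$, and hence $\Var(|u_t|^2)\le C\E|u_t|^2$.

By Minkowski's inequality, $\int_{1-s_0}^1|u_t|^2\dif t$ has standard deviation $O(\sqrt H)$. Its mean is at least $2s_0H$, because $\E|u_t|^2$ is non-decreasing. Therefore $\Phi(Y_1)\ge s_0H-O_{\PP}(\sqrt H)$, as required.

The direction $U/|U|$ has density $g_0(\theta)=\int_0^\infty e^{\Phi(r\theta)}\chi_d(r)\dif r$. By Lemma \ref{LA}, both $|U|-\sqrt d$ and the radial derivative $(|U|^2-\langle U,\nabla V(U)\rangle)/|U|$ of $\Phi$ at $U$ are $O_{\PP}(1)$. Restrict the integral to $|U|\le r\le|U|+1$, and use the Hessian bound and (\ref{chi}). This gives $\log g_0(U/|U|)\ge\Phi(U)-O_{\PP}(1)$.

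So there are sets $\mathcal A_d=\{g_0>\lambda_d\}$, with $\lambda_d\to\infty$, which contain $U/|U|$ with probability tending to one. Their uniform measure is at most $1/\lambda_d$. For each $z$, Lemma \ref{LA}(iv) shows that $\KL(\mathcal L(U+\mu/\sqrt z)|\mathcal L(U))$ is bounded. By (\ref{ent}), $\PP(\theta\notin\mathcal A_d|Z=z)\to0$. For each fixed $\lambda$, dominated convergence now gives
\[
\PP(g(\theta)\le\lambda)\le\PP(\theta\notin\mathcal A_d)+\lambda/\lambda_d\to0.\qedhere
\]
\end{proof}

\begin{proof}[End of the proof of Theorem \ref{T1}]
Only (i)$\Rightarrow$(iii) remains. Assume (i). We keep the notation of Section \ref{S43}.

\emph{Boundedness of $H_d$.} By Theorem \ref{T2}(b), $|\mu|=O(1)$. If $H_d$ is unbounded, Lemma \ref{sing} applies along a subsequence. For MpCN, the conditional law of $\theta^*$ depends on $X$ only through $\theta$. If $\theta$ were uniform, $(\theta,\theta^*)$ would have the law of $(G/|G|,G'/|G'|)$. The set $\{g\ge2^j\}$ has uniform measure at most $2^{-j}$. So (\ref{hyp}) gives
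\[
\PP\big(E_g,\ 2^j\le g(\theta)<2^{j+1}\big)\le2^{j+1}\,2^{-2j/(1+\sqrt\rho)}.
\]
This is summable over $j\ge0$, and $g(\theta)\to\infty$ in probability. Hence $\PP(E_g)\to0$. For $\psi(x)=d/(d+|x|^2)$, (\ref{up}), (\ref{Gam}) and (\ref{rad}) give
\[
\cE(\psi)\le\|1-\Gamma^{-2}\|_4^2\,\PP(E_g)^{1/2}=o(1/d).
\]
This contradicts Lemma \ref{LB2} and (\ref{cov}).

\emph{Assumption \ref{A2}.} Suppose it fails for $a<b$. Consider continuous functions $u\ge0$ with compact support in $(a,b)$ and $\int u\,\dif z=1$. We claim that the infimum of $Q(u^2)$ over these functions is zero. Otherwise, $|\int u\,\dif z|\le CQ(u^2)^{1/2}$ for all $u\in C_c((a,b))$. Then $\dif z=k\,\dif Q$ on $(a,b)$ for some $k\in L^2(Q)$. This gives $kq=1$ almost everywhere and $\int_a^b\dif z/q=\int_{(a,b)}k^2\dif Q<\infty$, contrary to the choice of $a,b$.

For such a $u$, let $\chi(z)=\int_{-\infty}^zu$ and $\psi(x)=\chi((|x|^2-|\mu|^2)/d)$. Then $\psi(X)\to\chi(Z)$ in probability. The limit in (\ref{cov}) is at least
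\[
c_*=Q((0,a])\,Q([b,\infty))\,(m_*(b)-m_*(a))>0,
\]
which does not depend on $u$. The mean value theorem in the variable $\log|x|^2$ gives
\[
|\psi(X^*)-\psi(X)|\le(b+A)\,u(Z_d)\,|\log\Gamma^2|
\]
for some $Z_d\to Z$ in probability. By (\ref{Gam}), $d(\log\Gamma^2)^2$ is bounded in $L^2$, and it is independent of $Z$. Hence $\limsup d\,\cE(\psi)\le CQ(u^2)$, with $C$ independent of $u$. A diagonal choice of $u$ yields functions $\psi_d$ with $d\,\cE(\psi_d)\to0$ and $\liminf\Cov(f_*(X),\psi_d(X))\ge c_*$. This contradicts Lemma \ref{LB2}.
\end{proof}

\appendix

\section{Some technical estimates}\label{SA}

We use the following standard facts; see \citet{BGL} for background. For probability measures $\pi,\gamma$, a function $g\ge0$ and a set $B$,
\begin{equation}\label{ent}
\pi(g)\le\KL(\pi|\gamma)+\log\gamma(e^g),\qquad\pi(B)\log\frac1{\gamma(B)}\le\KL(\pi|\gamma)+\log2.
\end{equation}
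For $\gamma=N_d(m,sI_d)$, the logarithmic Sobolev inequality is
\begin{equation}\label{lsi}
\KL(\pi|\gamma)\le\frac s2\,\pi\big(|\nabla\log(\dif\pi/\dif\gamma)|^2\big).
\end{equation}
For the pair $(G,G')$ in (\ref{form}), hypercontractivity and its reverse form \citep{Borell} give
\begin{equation}\label{hyp}
\begin{aligned}
\PP(G\in B,\,G'\in B)&\le N_d(B)^{2/(1+\sqrt\rho)},\\
\PP(G\in B_1,\,G'\in B_2)&\ge\{N_d(B_1)N_d(B_2)\}^{1/(1-\sqrt\rho)}.
\end{aligned}
\end{equation}
If $0<\lambda_1I_d\le\nabla^2V\le\lambda_2I_d$, the Cram\'er--Rao and Brascamp--Lieb inequalities bound the covariance matrix $\Xi$ of the law $e^{-V}\dif x$ by
\begin{equation}\label{bl}
\lambda_2^{-1}I_d\le\Xi\le\lambda_1^{-1}I_d.
\end{equation}
By Stirling's formula, the density $\chi_d$ of $|G|$ satisfies, for each fixed $\lambda$,
\begin{equation}\label{chi}
\liminf_{d\to\infty}\ \inf\{\chi_d(r):|r-\sqrt d|\le\lambda\}>0.
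\end{equation}

\begin{lemma}\label{LA}
Let $U$ have law $e^{-V}\dif x\in\mathcal C_d(A)$, let $k\ge2$ and let $d\ge2k$. The following hold with constants depending only on $A$ and $k$.
\begin{enumerate}
\item[(i)] $\|g(U)-\E g(U)\|_k\le C\|\nabla g(U)\|_k$ for locally Lipschitz $g$. In particular, $\||U|-\sqrt d\|_k\le C$. For the uniform law on the unit sphere of $\R^{d-1}$, the first inequality holds with constant $C/\sqrt d$.
\item[(ii)] $\|\sqrt d/|U+b|\|_k\le C$ for every $b\in\R^d$.
\item[(iii)] $\E\nabla V(U)=0$, $\E\langle U,\nabla V(U)\rangle=d$, $\E|\nabla V(U)|^2\le Ad$ and $\Var\langle U,\nabla V(U)\rangle\le Cd$.
\item[(iv)] $\KL(\mathcal L(U+b)|\mathcal L(U))\le A|b|^2/2$. The total variation distances from $\mathcal L(U)$ to $\mathcal L(U+b)$ and to $\mathcal L(e^tU)$ are at most $C|b|$ and $C\sqrt d\,|t|$, respectively.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By truncation we may take $g$ bounded. Let $m$ be a median of $g(U)$. The variables $(g(U)-m)_\pm^{k/2}$ vanish with probability at least $1/2$, so their second moments are at most twice their variances. The Poincar\'e and H\"older inequalities give $\|(g(U)-m)_\pm\|_k\le k\sqrt A\,\|\nabla g(U)\|_k$, which suffices. For $|U|$, note that $d-A\le(\E|U|)^2\le d$. The sphere has Poincar\'e constant $1/(d-2)$.

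(ii) Taylor's formula gives
\[
1\ge e^{-V(x)}\int e^{-\langle\nabla V(x),y\rangle-A|y|^2/2}\dif y\ge e^{-V(x)}(2\pi/A)^{d/2}.
\]
A ball of radius $r\sqrt d$ has volume at most $(2\pi er^2)^{d/2}$. So $\PP(|U+b|\le r\sqrt d)\le(eAr^2)^{d/2}$, and the claim follows by integration.

(iii) Integration by parts gives the two identities and $\E|\nabla V(U)|^2=\E\operatorname{tr}\nabla^2V(U)$. It is justified because $\nabla V$ grows at most linearly and $U$ has all moments. The variance bound is the Poincar\'e inequality, the gradient being $\nabla V(x)+\nabla^2V(x)x$.

(iv) The relative entropy equals $\E[V(U+b)-V(U)]$, which is at most $A|b|^2/2$ by (iii). Pinsker's inequality gives the bound for the shift. The $t$-derivative of the density of $e^tU$ has $L^1$ norm $\E|\langle U,\nabla V(U)\rangle-d|\le C\sqrt d$.
\end{proof}

\section{Elements of consistency of MCMC}\label{SB}

Both lemmas are standard consequences of the spectral theorem for the reversible kernels $K_d$.

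\begin{lemma}\label{LB1}
Let $K_d$ have spectrum in $[-1/2,1]$. Suppose that $T_d\,\cE(f_d)\to0$ implies $\Var_{P_d}(f_d)\to0$ for all measurable $f_d:\R^d\to[0,1]$. Then $T_d$ is a uniform rate.
\end{lemma}

\begin{proof}
If $f$ takes values in $[0,1]$, so does $K^Mf$, and
\[
\cE(K^Mf)\le\sup_{-1/2\le\lambda\le1}(1-\lambda)\lambda^{2M}\le1/M.
\]
Apply the hypothesis to $K_d^{M_d}f_d$ for an arbitrary sequence $f_d$.
\end{proof}

\begin{lemma}\label{LB2}
Let $T_d$ be a convergence rate, and let $f_d$ be as in its definition. If $\psi_d:\R^d\to[0,1]$ and $T_d\,\cE(\psi_d)\to0$ along a subsequence, then $\Cov_{P_d}(f_d,\psi_d)\to0$ along that subsequence.
\end{lemma}

\begin{proof}
Choose $M=M_d$ with $M/T_d\to\infty$ and with $M\cE(\psi_d)\to0$ along the subsequence. Since $1-\lambda^m\le m(1-\lambda)$ on $[-1,1]$, we have $\E[(\psi_d(X^d_m)-\psi_d(X^d_0))^2]\le2m\,\cE(\psi_d)$. By stationarity,
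\begin{align*}
\Cov_{P_d}(f_d,\psi_d)&=\frac1M\sum_{m<M}\E\big[(f_d(X^d_m)-P_d(f_d))\psi_d(X^d_m)\big]\\
&=\E\Big[\Big(\frac1M\sum_{m<M}f_d(X^d_m)-P_d(f_d)\Big)\psi_d(X^d_0)\Big]+o(1).
\end{align*}
The last expectation tends to zero by bounded convergence.
\end{proof}

\end{document}
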